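# Optimal annuitization with an uninsurable raise: the limits of threshold rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retiree who keeps working seldom knows her future wage. For a constant wage and Cobb–Douglas utility, Gao, Hyndman, Pirvu and Jevtić showed that she should annuitize above a wealth threshold if her relative risk aversion before annuitization, $\gamma_1$, is below its value afterwards, $\gamma_2$. We determine how far this extends when the wage is reviewed once, at an exponential time, and the raise cannot be insured. Both risk aversions exceed one. The threshold form survives if $\gamma_1\le\gamma_2$. If $\gamma_1>\gamma_2$, every compact set of positive wealth levels, including a Cantor set, is the annuitization region of some review, provided the weight on annuity utility is small enough. For $\gamma_1>\gamma_2$ we also bound the cost of simple rules. Some rule made of at most $N$ wealth intervals is always within a factor $1+\max\{\gamma_1,2\}/(2N)$ of the optimal value. We find the exact limit of the worst-case factor as $\gamma_1\downarrow\gamma_2$. For $\gamma_2=2$ it is $2^{1/N}$, so every threshold or band rule can forfeit almost half of the certainty-equivalent annuity at some wealth level.

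**Keywords:** Optimal stopping; Annuitization; Wage risk; Incomplete markets; Inverse problems; Approximation bounds.

**Mathematics Subject Classification (2020):** Primary: 91G05, 60G40; Secondary: 93E20, 45D05.

## 1 Introduction

Paid work after the usual retirement age is common. The figures collected by Gao, Hyndman, Pirvu and Jevtić [10] put labor participation at ages 65 and over at 13.8% in Canada and 35.5% in Korea in 2020. The pay for such work is uncertain, and a retiree cannot sell the prospect of a raise. If buying an annuity ends her working life, she gives up that prospect too.

In this paper we add one uninsurable wage review to the model of [10], which extends that of Gerrard, Højgaard and Vigna [11]. In this model the relative risk aversion $\gamma_1$ over consumption before annuitization may differ from the risk aversion $\gamma_2$ over annuity income. Theorem 3.9 of [10] gives a wealth threshold when $\gamma_1<\gamma_2$. The remaining case is called *ruined*, and Corollary 3.10 of [10] asserts that it has no annuitization boundary. We show that wage risk can produce any compact annuitization region in the ruined case.

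Most related work finds simple regions. Karatzas and Wang [14] developed the duality method for utility maximization with stopping. Farhi and Panageas [8] and Choi, Shim and Shin [6] obtained retirement thresholds, and Lee [16] let risk aversion jump at retirement. Milevsky and Young [17] showed that the annuitization time does not depend on wealth under a single power utility without labor income. Bensoussan, Jang and Park [1] studied retirement with an unhedgeable income shock at an exponential time, a device that we borrow. Birungi and Hyndman [2] derived candidate thresholds for a version of [10] with varying mortality. For linear utility and mortality shocks, Buttarazzi, De Angelis and Stabile [5] found regions with at most two boundary points; see also [4]. Gang, Park and Shin [9] found retirement regions that are bounded above, and Ha and Jeon [12] constructed a disconnected switching set in a finite-horizon model with three jobs.

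Our first question is an inverse problem. Hobson and Klimmek [13] recover a diffusion from stopping values, and Kruse and Strack [15] design transfers that implement a given boundary. Boldrin and Montrucchio [3] obtain arbitrary growth policies by choosing the return function and discounting heavily. Here the utilities are fixed power functions and the market is Black–Scholes. The only infinite-dimensional freedom is a probability distribution of wages.

We make two contributions. First, when $\gamma_1>\gamma_2>1$, the possible annuitization regions, over all reviews and utility weights, are exactly the compact subsets of $(0,\infty)$ (Lemma 3.1 and Theorem 3.6). Second, in the same regime, rules with $N$ intervals lose a factor of at most $1+O(1/N)$, and we compute the worst-case factor exactly in the limit $\gamma_1\downarrow\gamma_2$ (Theorem 3.8). We know of no earlier result of either kind for annuitization or retirement. The proofs do not use the results of [10].

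## 2 Economic background

The interest rate is $r>0$. The risky asset has drift $\mu$ and volatility $\sigma>0$, and $\theta=(\mu-r)/\sigma\ne0$. The force of mortality is a constant $\delta>0$, and $\rho=r+\delta$. A premium $x$ buys an annuity paying $kx$, where $k>r$.

**Definition 2.1** (Wage review). A review is a triple $(w_0,\lambda,F)$, where $w_0,\lambda>0$ and $F$ is a probability measure on a bounded subset of $[w_0,\infty)$. The wage $w_t$ equals $w_0$ before a time $\zeta$ and equals $W$ from then on. Here $\zeta$ is exponential with rate $\lambda$, $W$ has law $F$, and $\zeta$, $W$ and the Brownian motion $B$ are independent.

We work on the canonical product space, with the augmented filtration generated by $B$ and $W\mathbf 1_{\{\zeta\le t\}}$. With consumption $c_t$, labor rate $b_t$ and risky investment $\pi_t$, wealth satisfies
$$dX_t=\big(rX_t+(\mu-r)\pi_t-c_t+w_tb_t\big)dt+\sigma\pi_t\,dB_t,\qquad X_0=x .$$

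**Definition 2.2** (Admissible strategy). A strategy consists of a stopping time $\tau\le\infty$ and predictable processes $c\ge0$, $b\in[0,\bar b]$ and $\pi$, where $0<\bar b<1$. We require that $c$ and $\pi^2$ be locally integrable and that $X_t\ge-w_t/r$ up to $\tau$.

As in [10], the retiree maximizes
$$\mathbb E\left[v_1\int_0^\tau e^{-\rho t}\frac{\big(c_t^\alpha(1-b_t)^\beta\big)^{1-p_1}}{1-p_1}\,dt+v_2\frac{e^{-\rho\tau}}{\rho}\frac{(kX_\tau)^{1-p_2}}{1-p_2}\right],$$
where $\alpha,\beta,v_1,v_2>0$ and $p_1,p_2>1$. The quotient $v_2/v_1$ is the *leverage ratio*. Terminal terms are zero on $\{\tau=\infty\}$. Put
$$\gamma_1=1+\alpha(p_1-1),\qquad \gamma_2=p_2,\qquad m^{\gamma_1}=\alpha\rho k^{p_2-1}v_1/v_2 .$$
The hypothesis $\alpha(1-p_1)>1-p_2$ of [10] reads $\gamma_1<\gamma_2$, and a small leverage ratio means a large $m$. Up to a positive factor, the objective is
$$J=\mathbb E\left[\int_0^\tau e^{-\rho t}u(c_t,b_t)\,dt+e^{-\rho\tau}g(X_\tau)\right],$$
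where
$$u(c,b)=\frac{m^{\gamma_1}c^{1-\gamma_1}(1-b)^{\beta(1-p_1)}}{1-\gamma_1},\qquad g(x)=\frac{x^{1-\gamma_2}}{1-\gamma_2}.$$
We set $u(0,b)=-\infty$ and $g=-\infty$ on $(-\infty,0]$. Both utilities are negative, a fact that we use throughout.

Let $V(x)$ be the supremum of $J$. Let $V_w(x)$ be the value when the wage is a constant $w\ge0$, and put $\bar V=\int V_w\,F(dw)$. The *annuitization region* before the review is
$$\mathcal S=\{x>0:V(x)=g(x)\}.$$

**Definition 2.3** (Interval rules). Let $S$ be relatively closed in $(0,\infty)$. A strategy *follows* $S$ if $X_t\notin S$ for $t<\tau\wedge\zeta$ and $X_\tau\in S$ on $\{\tau<\zeta\}$. Let $V^S$ be the supremum of $J$ over such strategies. The *loss factor* of $S$ is
$$\Lambda(S)=\inf\{A\ge1:\ V^S\ge AV\text{ on }(0,\infty)\}.$$
An *$N$-interval rule* is such a set with at most $N$ components, which may be unbounded.

A rule leaves consumption, labor, investment and all decisions after the review free. It secures the fraction $\Lambda(S)^{-1/(p_2-1)}$ of the certainty-equivalent annuity $kg^{-1}(V(x))$ at every $x$.

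## 3 The optimization problem and its inverse

### 3.1 Conjugate utility and verification

Write $q=1-1/\gamma_1$ and $s=1-1/\gamma_2$. The conjugate of $g$ is $\tilde g(y)=-y^s/s$. Maximizing first over $c$ gives
$$\tilde u_w(y):=\max_{c,b}\big[u(c,b)-y(c-wb)\big]=my^q\,j\!\left(\frac{wy^{1-q}}m\right),\tag{3.1}$$
where
$$j(z)=\max_{0\le b\le\bar b}\Big[bz-\tfrac1q(1-b)^{-q\beta/\alpha}\Big].$$
The function $j$ is convex, nondecreasing and $C^1$. It equals $-1/q$ on $[0,\beta/\alpha]$, then increases strictly to $\infty$, and satisfies $j(z)\le z-1/q$. The maximizers in (3.1) are locally Lipschitz in $y$.

For $\psi$ with $\psi'>0>\psi''$, define
$$\mathcal H_w\psi=-\rho\psi+rx\psi'-\frac{\theta^2(\psi')^2}{2\psi''}+\tilde u_w(\psi'),\qquad \mathcal Q\psi=\mathcal H_{w_0}\psi+\lambda(\bar V-\psi).$$
Thus $\mathcal H_w\psi\ge\mathcal H_0\psi$, with equality where $w(\psi')^{1-q}\le m\beta/\alpha$. Set
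$$\kappa=r+\frac{\rho}{\gamma_2-1}+\frac{\theta^2}{2\gamma_2},\qquad \hat\lambda=\lambda+(\gamma_2-1)\kappa .$$
For a constant $A>0$, direct calculation gives
$$\mathcal H_0g=\kappa x^{1-\gamma_2}-\frac mq x^{-\gamma_2q},\qquad \mathcal Q(Ag)=\hat\lambda A|g|+\lambda\bar V+\tilde u_{w_0}(Ag').\tag{3.2}$$

**Lemma 3.1** (Basic bounds). *The value $V_w(x)$ is nondecreasing in $x$ and $w$. On $(0,\infty)$ the functions $V$, $V_w$ and $\bar V$ are continuous, and*
$$g\le V_{w_0}\le V\le F(\{w_0\})\,V_{w_0}.\tag{3.3}$$
*If $\gamma_1\le\gamma_2$, then $x\in\mathcal S$ implies $[x,\infty)\subset\mathcal S$. If $\gamma_1>\gamma_2$, then $V/g\to0$ at $0$ and at $\infty$, so $\mathcal S$ is a compact subset of $(0,\infty)$.*

Proof: see Appendix A.1.

**Lemma 3.2** (Verification). *Let $I\subset[-w_0/r,\infty)$ be a compact interval, and let $\psi\in C^3(I)$ satisfy $\psi'>0>\psi''$.*

*(i) Suppose that $\mathcal Q\psi\le0$ on $I$, and that $V\le\psi$ at each endpoint other than $-w_0/r$. Take a strategy from $x\in I$ which, until it reaches such an endpoint or the review occurs, annuitizes only where $g\le\psi$. Then $J\le\psi(x)$. The inequality is strict if $\sup_I\mathcal Q\psi<0$, $x$ is interior and $\mathbb P(\tau>0)>0$.*

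*(ii) Suppose that $I\subset(0,\infty)$, that $\mathcal Q\psi\ge0$ on $I$, and that $V\ge\psi$ at both endpoints. Then $V\ge\psi$ on $I$, strictly in the interior if $\mathcal Q\psi>0$. The same holds with $V^S$ in place of $V$ if $S$ does not meet the interior of $I$.*

Proof: see Appendix A.2.

### 3.2 Duality for constant wages

**For the rest of Section 3 we assume $\gamma_1>\gamma_2$.** Then
$$d=1-\frac{\gamma_2}{\gamma_1}=\gamma_2(q-s)\qquad\text{and}\qquad \varrho=\frac{\gamma_2-1}{\gamma_1-1}$$
both lie in $(0,1)$. Let $\ell_a(x)=g(a)+g'(a)(x-a)$ be the tangent to $g$ at $a$. For large $m$, a suitable constant wage has nearly the effect of replacing $g$ by this tangent on $(0,a]$.

**Lemma 3.3** (Constant wages). *Let $0<a_0<R$. There is a constant $C$ such that, for all large $m$, a continuous increasing function $w(\cdot)>0$ on $[a_0,R]$ has the following properties.*

*(i) $V_{w(a)}>g$ on $(0,a)$ and $V_{w(a)}=g$ on $[a,R]$.*

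*(ii) $V_{w(a)}'(a)=g'(a)$ and $\|V_{w(a)}-\ell_a\|_{C^3(0,a]}\le C/m$. The function $V_{w(a)}(x)$ and its first three $x$-derivatives, taken from the left at $x=a$, are jointly continuous on $\{0<x\le a\}$.*

*(iii) $w(a)g'(a)^{1-q}/m\to z_*$ as $m\to\infty$, where $z_*>0$ does not depend on $a$, $a_0$ or $R$.*

*Moreover, for fixed $m$, $V_w\to0$ in $C^3$ on compact subsets of $(0,\infty)$ as $w\to\infty$.*

Proof: see Appendix A.3.

Part (i) shows that an annuitization boundary can exist in the ruined case, so Corollary 3.10 of [10] does not hold for all parameters. The next lemma applies to every $m$ and $w$.

**Lemma 3.4** (Shape of the relative value). *The function $P_w=V_w/g$ takes values in $[0,1]$ and is quasi-concave on $(0,\infty)$. If $0<x<x'$ and $V_0(x')=g(x')$, then*
$$P_w(x)\le P_w(x')+\varepsilon_0,\qquad \varepsilon_0:=1-\varrho^{\gamma_1-1}.$$

Proof: see Appendix A.4.

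### 3.3 Attainable annuitization regions

Suppose that raises arrive with intensity measure $\nu$. A retiree who waits briefly without working, instead of annuitizing, gains at the rate
$$G_\nu=\mathcal H_0g+\int(V_w-g)\,\nu(dw).$$
We can prescribe this rate while keeping $\nu$ positive. A Pareto mixture of the tangents in Lemma 3.3 cancels the leading term of $\mathcal H_0g$, and a Volterra equation supplies the correction.

**Lemma 3.5** (Prescribed gain). *Let $0<x_-<x_+$. There is $a_0\in(0,x_-)$ such that, with $L=[a_0,2x_+]$, the following holds for all large $m$. There are a wage $w_0>0$ and finite positive measures $\nu_\Gamma$ on a bounded subset of $[w_0,\infty)$, indexed by the closed unit ball of $C^3(L)$, such that:*

*(i) $V_{w_0}>g$ on $(0,a_0)$, $V_{w_0}=g$ on $L$, and $w_0g'(x_-)^{1-q}<m\beta/\alpha$;*

*(ii) $G_{\nu_\Gamma}=\Gamma$ on $[a_0,x_+]$, and $G_{\nu_\Gamma}>0$ on $[x_+,\infty)$ whenever $\Gamma>0$ on $[x_+,2x_+]$;*

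*(iii) $\nu_\Gamma\le(1+C\|\Gamma-\tilde\Gamma\|_{C^3})\,\nu_{\tilde\Gamma}$ for a constant $C$ and all $\Gamma,\tilde\Gamma$.*

Proof: see Appendix A.5.

The sign of the gain does not determine the annuitization region, because wealth moves while the retiree waits. A fixed point argument accounts for this and gives our first main result.

**Theorem 3.6** (Every compact set is attainable). *Assume $\gamma_1>\gamma_2$, and let $I\subset(0,\infty)$ be a compact interval. For every sufficiently small leverage ratio there are a wage $w_0>0$ and a constant $C$ with the following property. For every compact $K\subset I$ and every sufficiently large $\lambda$, there is a law $F$ with $F(\{w_0\})\ge1-C/\lambda$ such that the review $(w_0,\lambda,F)$ has*
$$\mathcal S=K .$$
*At interior points of $K$, every strategy with $\mathbb P(\tau>0)>0$ is strictly worse than annuitizing at once.*

Proof: see Appendix A.6.

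### 3.4 The cost of interval rules

Since the optimal region can have infinitely many components, we ask what is lost by using only $N$.

**Lemma 3.7** (A nearly optimal rule). *For every review and every $A>1$ there is a finite union $S$ of compact intervals with $\Lambda(S)\le A$ and the following property. If $S$ has more than $N$ components, then there are points $z_0<x_1<z_1<\dots<x_N<z_N$ such that*
$$z_i\in\mathcal S,\qquad \mathcal Q(Ag)(z_i)\le0,\qquad \mathcal Q(g/A)(x_i)>0 .\tag{3.4}$$

Proof: see Appendix A.7.

Fix $r,\mu,\sigma,\delta,k,\bar b,\beta,p_1,p_2$. The condition $\gamma_1>\gamma_2$ then reads $\alpha>\alpha_*:=(p_2-1)/(p_1-1)$. Define the worst-case loss factor
$$\mathcal L_N(\alpha)=\sup_{v_2/v_1,\ (w_0,\lambda,F)}\ \inf\{\Lambda(S):S\text{ is an $N$-interval rule}\}.$$

**Theorem 3.8** (Sharp cost of $N$ intervals). *Let $N\ge1$. For every $\alpha>\alpha_*$,*
$$\mathcal L_N(\alpha)\le1+\frac{\max\{\gamma_1,2\}}{2N}.\tag{3.5}$$
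*Moreover, $\lim_{\alpha\downarrow\alpha_*}\mathcal L_N(\alpha)=A_N$, where $A_N$ is the unique root in $(1,\infty)$ of*
$$\big(A-A^{2s-1}\big)\sum_{i=0}^{N-1}A^{2si}=1,\qquad s=1-\frac1{p_2}.\tag{3.6}$$
*The limit is the same if $F$ is required to be supported on $N$ points. For $p_2=2$ we have $A_N=2^{1/N}$.*

Proof: see Appendix A.8.

Summing the geometric series in (3.6) shows that $A_N^{2sN}\to p_2$ as $N\to\infty$. Hence $A_N-1\sim(\ln p_2)/(2sN)$, and the order $1/N$ in (3.5) cannot be improved uniformly in $\alpha$.

## 4 Examples and numerical values

We take $p_1=p_2=2$, as in the numerical study of [10]. Then $\gamma_1=1+\alpha$ and $\alpha_*=1$.

1. For $\alpha\le1$, the annuitization region of every review is empty or an upper half-line.
2. For any $\alpha>1$, let $K$ consist of a Cantor set in $[1000,2000]$ and the closed middle third of each bounded gap. If the leverage ratio is small, some review has $\mathcal S=K$. Annuitizing is then strictly optimal on infinitely many intervals, and waiting is strictly optimal off $K$. The probability of any raise can be arbitrarily small.
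3. The extremal review in Theorem 3.8 gives probability $2^{i/N}-2^{(i-1)/N}$ to its $i$-th smallest wage. For $N=1$ the raise is certain, and only its date is random.

Table 1 evaluates the formulas of Theorem 3.8.

**Table 1.** Worst-case share of the certainty-equivalent annuity lost by the best $N$-interval rule.

| $N$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Exact limit as $\alpha\downarrow1$ | 50.0% | 29.3% | 20.6% | 12.9% | 6.7% |
| Upper bound (3.5) as $\alpha\downarrow1$ | 50.0% | 33.3% | 25.0% | 16.7% | 9.1% |
| Upper bound (3.5) at $\alpha=2$ | 60.0% | 42.9% | 33.3% | 23.1% | 13.0% |

These figures are worst cases. The extremal examples use early reviews, small leverage ratios and widely separated wealth levels, so they do not estimate the loss for a typical retiree.

## 5 Conclusion

With one uninsurable raise, the annuitization region has threshold form for all reviews and leverage ratios exactly when $\gamma_1\le\gamma_2$. For $\gamma_1>\gamma_2$, compactness is its only general property. Rules with $N$ intervals remain accurate to order $1/N$, and their worst-case loss factor tends to $A_N>1$ as the two risk aversions meet. We have not determined $\mathcal L_N(\alpha)$ exactly for a fixed $\alpha>\alpha_*$.

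## A Appendix

### A.1 Proof of Lemma 3.1

Extra wealth or wages can be left in the bank. This gives monotonicity and $g\le V_{w_0}\le V$. Conditionally on $\zeta$ and on $W=w_0$, any strategy is admissible for the constant wage $w_0$. Its payoff on $\{W\neq w_0\}$ is nonpositive, so (3.3) follows.

Let $0<\vartheta<1$ and $\gamma=\max\{\gamma_1,\gamma_2\}$. Multiplying $(x,c,\pi)$ and either $b$ or $w$ by $\vartheta$ multiplies wealth by $\vartheta$. Since $u$ decreases in $b$,
$$V(\vartheta x)\ge\vartheta^{1-\gamma}V(x),\qquad V_{\vartheta w}(\vartheta x)\ge\vartheta^{1-\gamma}V_w(x).\tag{A.1}$$
With monotonicity, this gives continuity. If $\gamma=\gamma_2$, it also shows that $V/g$ is nondecreasing. As $V/g\le1$, the set $\mathcal S$ is then closed upwards.

Now let $\gamma_1>\gamma_2$. The controls $\pi=0$, $b=\bar b$, $c=rx+w_0\bar b$ keep wealth constant at the wage $w_0$. Hence $V(x)\ge u(rx+w_0\bar b,\bar b)/\rho$, and
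$$0\le V/g\le C(1+x)^{1-\gamma_1}x^{\gamma_2-1}.$$
The right side tends to $0$ at both ends. ∎

To *freeze* will mean to use these last controls until $\zeta$ and then annuitize. When $\gamma_1>\gamma_2$, the same estimate shows that freezing pays at least $\Lambda_0g(x)$, with $\Lambda_0$ independent of $x>0$.

### A.2 Proof of Lemma 3.2

We use three standard facts of dynamic programming. Let $\varsigma\le\tau\wedge\zeta$ be a stopping time.

**(D1)** Given the history up to $\varsigma$, the rest of a strategy is almost surely admissible from $X_\varsigma$; this is the usual conditioning argument on the canonical space (see [7]). Its conditional payoff is therefore at most $V(X_\varsigma)$ on $\{\varsigma<\zeta\}$ and at most $V_W(X_\zeta)$ on $\{\varsigma=\zeta\}$.

**(D2)** Where $X_\varsigma>0$, these values can be approached. Round $X_\varsigma$, and $W$ if it is known, down to a geometric grid, and use a nearly optimal strategy for each of the countably many grid points. By (A.1), the relative error vanishes with the mesh.

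**(D3)** Up to $\zeta$, a strategy agrees with one adapted to $B$ alone (see [18]). Integrating out $(\zeta,W)$ replaces the discount rate by $\rho+\lambda$, and the reward $V_W(X_\zeta)$ by the running reward $\lambda\bar V(X_t)$.

For (i), let $\varsigma$ be the first time at which the Brownian strategy of (D3) annuitizes or reaches an endpoint other than $-w_0/r$. By (D1) and (D3),
$$J\le\mathbb E\left[\int_0^\varsigma e^{-(\rho+\lambda)t}\big(u(c_t,b_t)+\lambda\bar V(X_t)\big)dt+e^{-(\rho+\lambda)\varsigma}\psi(X_\varsigma)\right].\tag{A.2}$$
Suppose that $\mathcal Q\psi\le-\varepsilon\le0$. By Itô's formula, the right side is at most $\psi(x)-\varepsilon\,\mathbb E\int_0^\varsigma e^{-(\rho+\lambda)t}dt$. The localization can be removed because $\psi$ is bounded and the running reward is nonpositive. Both claims in (i) follow.

For (ii), use the feedback controls that attain the maximum in $\mathcal H_{w_0}\psi$ until an endpoint is reached or the review occurs. They are Lipschitz on $I$, so the wealth equation has a strong solution. The right side of (A.2) then equals
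$$\psi(x)+\mathbb E\int_0^\varsigma e^{-(\rho+\lambda)t}\mathcal Q\psi(X_t)\,dt .$$
Continue nearly optimally from the two endpoints, and by (D2) after the review. This proves (ii) for both $V$ and $V^S$. ∎

### A.3 Proof of Lemma 3.3

**Step 1: duality.** We follow the method of [14]. Let $H_t=e^{-(r+\theta^2/2)t-\theta B_t}$ and $Y_t=ye^{\rho t}H_t$. At the constant wage $w$, a plan $(c,b,\tau)$ with an $\mathcal F_\tau$-measurable premium $\xi\ge0$ can be financed from $x$ if and only if
$$\mathbb E\left[\int_0^\tau H_t(c_t-wb_t)\,dt+H_\tau\xi\right]\le x.\tag{A.3}$$
For necessity, the local martingale $H_tX_t+\int_0^tH(c-wb)$, stopped at $\tau$, is bounded below by an integrable random variable. It is therefore a supermartingale. For sufficiency, martingale representation finances the plan with wealth equal to the conditional price of the remaining net expenditure, which is at least $-w\bar b/r$.

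Let $\mathcal A=\frac12\theta^2y^2\partial_y^2+(\rho-r)y\partial_y-\rho$. Then $\mathcal Ay^p=n(p)y^p$ for a quadratic $n$ with roots $n_2<0$ and $n_1>1$. Put
$$f=\mathcal A\tilde g+\tilde u_w=\kappa y^s+my^qj(wy^{1-q}/m).$$
Suppose that $\Phi$ is $C^1$ and piecewise $C^2$, and that $\Phi$ and $\phi=\tilde g+\Phi$ satisfy
$$0\le\Phi\le C(y^s+y),\qquad \mathcal A\Phi+f\le0\ \text{ with equality on }\{\Phi>0\},\qquad \phi'(0+)=-\infty.\tag{A.4}$$
For $0\le p\le1$ we have $n(p)<0$, so $e^{-\rho t}Y_t^p$ tends to $0$ and has an integrable supremum and time integral. Itô's formula now gives
$$\phi(y)=\max_\tau\,\mathbb E\left[\int_0^\tau e^{-\rho t}\tilde u_w(Y_t)\,dt+e^{-\rho\tau}\tilde g(Y_\tau)\right].$$
The maximum is attained at the entrance time $\tau_y$ of $Y$ into $\{\Phi=0\}$. By (A.3), $V_w(x)\le\phi(y)+xy$ for all $y$.

With $\tau_y$ held fixed, the expectation is a differentiable function of the initial value that touches $\phi$ from below at $y$. Hence $-\phi'(y)$ is the cost in (A.3) of the plan that uses $\tau_y$ and the maximizers defining $\tilde u_w(Y_t)$ and $\tilde g(Y_{\tau_y})$. That plan attains the bound, so
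$$V_w(x)=\phi(y)+xy\qquad\text{whenever }x=-\phi'(y)>0.\tag{A.5}$$
Every $x>0$ has this form, because $\phi(y)+xy$ has an interior minimum by (A.4).

**Step 2: the boundaries.** Let $\bar j(z)=\int_1^\infty j(zt^{1-q})t^{q-n_1-1}dt$. This function is continuous and increases strictly from a negative value to $\infty$. Let $z_*>0$ be its zero. Since $\bar j(z)>j(z)/(n_1-q)$ for $z>0$, we have $j(z_*)<0$.

Put $y_a=g'(a)$. For large $m$, define $w=w(a)$ and $y_-$ by
$$\bar j\!\left(\frac{wy_a^{1-q}}{m}\right)=-\frac{\kappa a^d}{m(n_1-s)},\qquad y_-^{\,q-s}=\frac{\kappa q(q-n_2)}{m(s-n_2)}.$$
Then $w(\cdot)$ is continuous, and (iii) holds uniformly on $[a_0,R]$. For large $m$ we have $y_-<g'(R)$ and $wy_-^{1-q}\le m\beta/\alpha$. The two definitions then say that
$$\int_0^{y_-}f(z)z^{-n_2-1}dz=0=\int_{y_a}^\infty f(z)z^{-n_1-1}dz.\tag{A.6}$$
The function $y^{-q}f(y)$ is strictly convex in $\ln y$ and tends to $+\infty$ at both ends. By (A.6), $f$ is therefore negative on $[y_-,y_a]$ and changes sign once on each side of this interval.

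Set $\Phi=0$ on $[y_-,y_a]$. On each side, with $\hat y$ the adjacent endpoint, set
$$\Phi(y)=-\frac{2}{\theta^2(n_1-n_2)}\int_{\hat y}^y\Big[(y/z)^{n_1}-(y/z)^{n_2}\Big]f(z)\frac{dz}z .$$
This solves $\mathcal A\Phi=-f$ with $\Phi(\hat y)=\Phi'(\hat y)=0$. By (A.6) and the sign pattern of $f$,
$$(y^{-n_1}\Phi)'=-\frac2{\theta^2}y^{n_2-n_1-1}\int_0^yf(z)z^{-n_2-1}dz<0\qquad(y<y_-),$$
$$(y^{-n_2}\Phi)'=\frac2{\theta^2}y^{n_1-n_2-1}\int_y^\infty f(z)z^{-n_1-1}dz>0\qquad(y>y_a).$$
Thus $\Phi>0$ off $[y_-,y_a]$. Integrating these identities with $|f|\le C(y^s+y)$ gives the growth bound in (A.4). Near $0$, $\phi$ is a bounded solution of $\mathcal A\phi=my^q/q$. So it equals $my^q/(qn(q))$ plus a multiple of $y^{n_1}$, and $\phi'(0+)=-\infty$. Hence (A.4) holds.

For $x\in[a,R]$, taking $y=g'(x)$ in (A.5) gives $V_w(x)=g(x)$. For $x<a$, the point $y$ in (A.5) lies outside $[y_-,y_a]$, so $V_w(x)>\tilde g(y)+xy\ge g(x)$. This proves (i). Since $V_w$ is nondecreasing in $w$, (i) forces $w(\cdot)$ to be increasing.

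**Step 3: the tangent.** On $[y_a,2y_a]$, the function $f/m$ is bounded in $C^1$, uniformly in $a$ and large $m$. So $\Phi/m$ is bounded in $C^3$ there. Also,
$$\Phi''(y_a+)/m\to-2\theta^{-2}y_a^{q-2}j(z_*)>0$$
uniformly in $a$. Hence there are constants $c_0,C,\eta>0$ with $\phi''\ge c_0m$ and $|\phi'''|\le Cm$ on $[y_a,y_a+\eta]$.

As $-\phi'(y_a)=a$, for large $m$ every $x\in(0,a]$ equals $-\phi'(y)$ for some $y$ in that interval. By (A.5),
$$V_w'=y,\qquad V_w''=-1/\phi''=O(1/m),\qquad V_w'''=-\phi'''/(\phi'')^3=O(1/m^2).$$
This proves the estimate in (ii). Joint continuity follows from these formulas and the formula for $\Phi$.

**Step 4: large wages.** Fix $m$. For small $y$ we have $f\ge\kappa y^s-my^q/q>0$, whatever the wage. For the remaining $y$, $j(wy^{1-q}/m)\ge0$ once $w$ is large. Then $f>0$ everywhere, and we take
$$\phi(y)=\mathbb E\int_0^\infty e^{-\rho t}\tilde u_w(Y_t)\,dt,\qquad \Phi(y)=\mathbb E\int_0^\infty e^{-\rho t}f(Y_t)\,dt>0 .$$
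The function $\tilde u_w$ is $C^1$ and consists of three pieces of the form $c_1y-c_2y^p$, with $c_2>0$ and $0<p<1$. Hence $\phi$ is a $C^3$ solution of $\mathcal A\phi=-\tilde u_w$ with $\phi''>0$, and $\phi'$ increases from $-\infty$ to $w\bar b/r$. So (A.4) holds. By (A.5) and scaling,
$$V_w(x)=m^{\gamma_1}w^{1-\gamma_1}\hat V(x/w),$$
where $\hat V\in C^3(-\bar b/r,\infty)$ does not depend on $w$. The last claim follows. ∎

### A.4 Proof of Lemma 3.4

The range of $P_w$ follows from $g\le V_w\le0$. Take a strategy from $x'$ with finite payoff $p\,g(x')$. Let $\Pi_c$, $\Pi_b$ and $\Pi_X$ be the prices in (A.3) of its consumption, labor income and premium.

For $\vartheta>0$, keep $b$ and $\tau$, multiply the premium by $\vartheta$, and multiply consumption by $\vartheta^\varrho$. The new payoff is $p\,g(\vartheta x')$. By (A.3), $P_w(\vartheta x')\le p$ whenever
$$\Sigma(\vartheta):=\vartheta(x'-\Pi_X)+\Pi_b-\vartheta^\varrho\,\Pi_c\ge0 .$$
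The function $\Sigma$ is convex and $\Sigma(1)\ge0$. So $\Sigma\ge0$ on all of $(0,1]$ or on all of $[1,\infty)$. Letting $p\downarrow P_w(x')$ gives $\min\{P_w(x),P_w(x'')\}\le P_w(x')$ for $x<x'<x''$. This is quasi-concavity.

Now suppose that $V_0(x')=g(x')$ and $x<x'$. Since $\vartheta^\varrho\le\varrho\vartheta+1-\varrho$,
$$\Sigma(\vartheta)\ge\vartheta\,\Sigma(1)+(1-\vartheta)\big(\Pi_b-(1-\varrho)\Pi_c\big).$$
If $\Pi_b\ge(1-\varrho)\Pi_c$, then $\Sigma\ge0$ on $(0,1]$, and so $P_w(x)\le p$.

Otherwise $\varrho\Pi_c+\Pi_X\le x'$. The plan with consumption $\varrho c$, no labor and the same premium is then affordable from $x'$. Hence $\varrho^{1-\gamma_1}p\,g(x')\le V_0(x')=g(x')$, which gives $p\ge1-\varepsilon_0$.

In both cases $P_w(x)\le p+\varepsilon_0$. Let $p\downarrow P_w(x')$. ∎

### A.5 Proof of Lemma 3.5

Choose $a_0<x_-$ with $z_*(a_0/x_-)^{\gamma_2(1-q)}<\beta/\alpha$. Let $R>2x_+$, to be fixed below. Apply Lemma 3.3 on $[a_0,R]$ and put $w_0=w(a_0)$. Then (i) holds for large $m$.

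**Step 1: the Pareto mixture.** Let
$$h(x)=\frac{x^{1-\gamma_2-d}}q,\qquad \omega(a)=d(\gamma_2+d)a^{-1-d},\qquad \Omega(t)=\int_t^\infty\omega=(\gamma_2+d)t^{-d}.$$
Then $\mathcal H_0g=\kappa x^{1-\gamma_2}-mh$ and $h''=|g''|\,\Omega$. We also have $\ell_a(x)-g(x)=\int_x^a(t-x)|g''(t)|\,dt$. Tonelli's theorem therefore gives
$$\int_x^\infty\big(\ell_a(x)-g(x)\big)\omega(a)\,da=\int_x^\infty(t-x)h''(t)\,dt=h(x).\tag{A.7}$$

By the last part of Lemma 3.3, we can choose $w^\sharp>w(R)$, depending on $m$, so that
$$\|V_{w^\sharp}\|_{C^3[a_0,R]}\le\frac1m,\qquad V_{w^\sharp}\ge\frac{d}{\gamma_2+d}\,g\quad\text{on the compact set }\{x\ge R:\mathcal H_0g\le0\}.$$
On that set, $\Omega(R)(V_{w^\sharp}-g)\ge\gamma_2x^{-d}|g|=(q/s)h>h$. Hence
$$\mathcal H_0g+m\Omega(R)(V_{w^\sharp}-g)>0\qquad\text{on }[R,\infty).\tag{A.8}$$

For $e\in C(L)$ with $|e|\le\omega/2$, let $\nu^e$ be the image of $m(\omega+e\mathbf 1_L)\,da$ on $[a_0,R]$ under $w(\cdot)$, plus an atom of mass $m\Omega(R)$ at $w^\sharp$. This is a positive measure. Write $D(x,a)=V_{w(a)}(x)-g(x)$, which vanishes for $a\le x\le R$. On $[a_0,R]$,
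$$\frac{G_{\nu^e}}m=E_m+\mathbf 1_L\,\mathcal Te,\qquad (\mathcal Te)(x)=\int_x^{2x_+}D(x,a)e(a)\,da,\tag{A.9}$$
where
$$E_m(x)=\frac{\kappa x^{1-\gamma_2}}m-h(x)+\int_x^RD(x,a)\omega(a)\,da+\Omega(R)\big(V_{w^\sharp}(x)-g(x)\big).$$
Since $D$ and $\partial_xD$ vanish at $x=a$,
$$(\mathcal Te)'''(x)=-\partial_x^2D(x,x)\,e(x)+\int_x^{2x_+}\partial_x^3D(x,a)e(a)\,da.\tag{A.10}$$
The same differentiation applies to the integral in $E_m$. By Lemma 3.3(ii) and (A.7), as $m\to\infty$,
$$E_m\to E:=-\int_R^\infty\ell_a\,\omega(a)\,da\qquad\text{in }C^3[a_0,R].$$
The function $E$ is affine and positive on $[a_0,R]$. Its coefficients tend to $0$ as $R\to\infty$.

**Step 2: the correction.** For large $m$ and $x\le a$ in $L$, we have $\partial_x^2D(x,x)\ge|g''(x)|/2$ and $|\partial_x^3D(x,a)|\le|g'''(x)|+1$.

Let $\Psi\in C^3(L)$ vanish near $2x_+$. By (A.10), the equation $(\mathcal Te)'''=\Psi'''$ is a Volterra equation of the second kind with a continuous kernel. It has a unique continuous solution $e$, and Gronwall's inequality gives $\|e\|_\infty\le C_0\|\Psi\|_{C^3}$. The constant $C_0$ depends only on $L$ and $\gamma_2$. Both $\mathcal Te$ and $\Psi$ vanish at $2x_+$ together with two derivatives, so $\mathcal Te=\Psi$.

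Fix a smooth $\chi:L\to[0,1]$ that equals $1$ on $[a_0,x_+]$ and $0$ near $2x_+$. Let $e_\Gamma$ be the solution for $\Psi=\chi\,(\Gamma/m-E_m)$. First choose $R$ so that $C_0\|\chi E\|_{C^3(L)}\le\frac14\min_L\omega$. Then, for all large $m$, we have $E_m>0$ on $[a_0,R]$ and $|e_\Gamma|\le\omega/2$ for every $\Gamma$ in the unit ball.

Put $\nu_\Gamma=\nu^{e_\Gamma}$. By (A.9),
$$G_{\nu_\Gamma}=\chi\Gamma+(1-\chi)mE_m\ \text{ on }L,\qquad G_{\nu_\Gamma}=mE_m\ \text{ on }[2x_+,R].$$
Together with (A.8), this proves (ii). Finally, $e_\Gamma$ is Lipschitz in $\Gamma$, and $\omega+e_\Gamma\ge\frac12\min_L\omega$ on $L$. This proves (iii). ∎

### A.6 Proof of Theorem 3.6

Choose $0<x_-<x_1<\min I$ and $\max I<x_2<x_+$, and apply Lemma 3.5. By part (iii), the masses $|\nu_\Gamma|$ are bounded by a constant $C$.

**Step 1: a two-parameter family.** Every closed set is the zero set of a smooth nonnegative function. So we can choose nonnegative $\varphi,\varphi_0,\xi_1,\xi_2\in C^\infty(L)$, each of $C^3$ norm at most $1/5$, with $\xi_i\le\varphi/2$ and
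$$\{\varphi=0\}=K,\quad\{\varphi_0>0\}=\operatorname{int}K,\quad\{\xi_1>0\}=[a_0,x_1),\quad\{\xi_2>0\}=(x_2,2x_+].$$
For a fixed smooth $v$, the function $\Delta v=\mathcal H_0(g+v/\lambda)-\mathcal H_0g$ is $O(1/\lambda)$ in $C^3(L)$. For $\mathbf t=(t_1,t_2)\in[-1,1]^2$, put
$$\Gamma_{\mathbf t}=\varphi-\Delta\varphi-\varphi_0+t_1\xi_1+t_2\xi_2 .$$
For large $\lambda$, each $\Gamma_{\mathbf t}$ lies in the unit ball and is positive on $L\setminus(x_1,x_2)$.

Take $\lambda\ge2C$. Let $F_{\mathbf t}$ be $\nu_{\Gamma_{\mathbf t}}/\lambda$ plus the remaining mass at $w_0$, and let $V^{(\mathbf t)}$ be the value for the review $(w_0,\lambda,F_{\mathbf t})$. By (3.3),
$$g\le V^{(\mathbf t)}\le g+C_1/\lambda\quad\text{on }L,\qquad C_1=C\max_L|g| .\tag{A.11}$$
By Lemma 3.5(iii), $F_{\mathbf t}\le(1+C'|\mathbf t-\mathbf t'|)F_{\mathbf t'}$ for a constant $C'$. So these reviews have the same admissible strategies. As payoffs are nonpositive, $V^{(\mathbf t)}\ge(1+C'|\mathbf t-\mathbf t'|)V^{(\mathbf t')}$. Hence $V^{(\mathbf t)}(x)$ is continuous in $\mathbf t$.

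**Step 2: barriers.** Fix a smooth $\Xi\ge0$ on $L$ that vanishes on a neighborhood of $[x_1,x_2]$ and has $\Xi(x_\pm)\ge C_1+1$. Put
$$\psi=g+\varphi/\lambda,\qquad\psi^\pm=\psi\pm\Xi/\lambda .$$
By (A.11), $\psi^-\le V^{(\mathbf t)}\le\psi^+$ at $x_-$ and $x_+$.

For large $\lambda$, the functions $\psi^\pm$ have positive first and negative second derivatives on $[x_-,x_+]$. By Lemma 3.5(i), they also satisfy $\mathcal H_{w_0}\psi^\pm=\mathcal H_0\psi^\pm$ there, and $V_{w_0}=g$. Lemma 3.5(ii) then gives
$$\mathcal Q\psi^\pm=-\varphi_0+t_1\xi_1+t_2\xi_2\mp\Xi+\big[\Delta(\varphi\pm\Xi)-\Delta\varphi\big]\quad\text{on }[x_-,x_+].\tag{A.12}$$
The bracket is $O(1/\lambda)$ and vanishes off the support of $\Xi$. On that support, $\xi_1+\xi_2$ is bounded away from zero. So for large $\lambda$ the bracket is at most $\xi_1+\xi_2$ in absolute value.

**Step 3: the fixed point.** Let $e_i(\mathbf t)=V^{(\mathbf t)}(x_i)-\psi(x_i)$ for $i=1,2$. By Brouwer's theorem, the map that sends $\mathbf t$ to the projection of $\mathbf t-(e_1(\mathbf t),e_2(\mathbf t))$ onto $[-1,1]^2$ has a fixed point. At this point,
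$$e_i>0\ \Rightarrow\ t_i=-1,\qquad e_i<0\ \Rightarrow\ t_i=1 .$$
Take $F=F_{\mathbf t}$ and $V=V^{(\mathbf t)}$ for this $\mathbf t$.

Start from $[x_1,x_2]$. Extend it to $x_-$ if $e_1>0$, and to $x_+$ if $e_2>0$. On the resulting interval, $\mathcal Q\psi^+\le0$ by (A.12), $\psi^+\ge g$, and $\psi^+\ge V$ at the endpoints. Lemma 3.2(i) gives $V\le\psi$ on $[x_1,x_2]$.

Next extend $[x_1,x_2]$ instead on the sides where $e_i<0$, and call the result $I'$. On the closure of each component of $I'\setminus K$ we have $\varphi_0=0$, so $\mathcal Q\psi^-\ge0$ by (A.12). Each endpoint of the component is an endpoint of $I'$ or a point of $K$, and in both cases $\psi^-\le V$. Lemma 3.2(ii) gives $V\ge\psi^-$ on the component. On $K$ itself, $V\ge g=\psi$. Therefore
$$V=g+\varphi/\lambda\quad\text{on }[x_1,x_2],\qquad\text{and so}\qquad\mathcal S\cap[x_1,x_2]=K .$$

**Step 4: the remaining wealth levels.** On $(0,a_0)$ we have $V\ge V_{w_0}>g$. At a point of $[a_0,x_1]\cup[x_2,\infty)$, Lemma 3.5(ii) gives $\mathcal Qg\ge G_{\nu_{\Gamma_{\mathbf t}}}>0$. Lemma 3.2(ii), applied to $g$ on a small interval around the point, gives $V>g$ there. Thus $\mathcal S=K$.

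On $\operatorname{int}K$ we have $\mathcal Qg=-\varphi_0<0$. The last claim follows from the strict form of Lemma 3.2(i). ∎

### A.7 Proof of Lemma 3.7

Let $\Theta=V/g$. By Lemma 3.1, $\{\Theta\ge\eta\}$ is compact for every $\eta>0$. The compact set $Z=\mathcal S\cap\{\mathcal Q(Ag)\le0\}$ lies in the interior of $\{\Theta\ge1/A\}$. Let $S$ be the union of the components of $\{\Theta\ge1/A\}$ that meet $Z$. There are finitely many of them, possibly none. Also $Z\subset\operatorname{int}S$, and $g\ge AV$ on $S$.

**Step 1: the alternating points.** Suppose that $S$ has more than $N$ components. Pick $z_0<\dots<z_N$ in $Z$ from distinct components. If $\mathcal Q(g/A)\le0$ on $[z_{i-1},z_i]$, then Lemma 3.2(i) gives $\Theta\ge1/A$ there, which is impossible. This yields the points $x_i$ in (3.4).

**Step 2: $\Lambda:=\Lambda(S)$ is finite.** Modify any strategy as follows before the review. Annuitize on reaching $S$, and freeze if the strategy would annuitize earlier. The new strategy follows $S$. By (D1), it pays at least $\max\{A,\Lambda_0\}J$. Thus $\Lambda<\infty$ and $V^S\ge\Lambda V$.

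**Step 3: comparison with $g$.** The compact sets $\{\Theta\ge\eta\}\cap\{\mathcal Q(Ag)\le0\}$ decrease to $Z$ as $\eta\uparrow1$. Fix $\eta\in(0,1)$ for which this set lies in $S$, and put $A'=\max\{A,\eta\Lambda\}$. We claim that $V^S\ge A'g$ everywhere.

On $S$ this holds because $V^S=g$. On $\{\Theta\le\eta\}$ it holds because $V^S\ge\Lambda\Theta g$. The remaining set $\{\Theta>\eta\}\setminus S$ is open, and $\mathcal Q(Ag)>0$ on it. Since $u\le0$ and $\bar V\le0$, formulas (3.1) and (3.2) show that $\mathcal Q(Ag)/A$ is nondecreasing in $A$. Hence $\mathcal Q(A'g)\ge0$ on the closure of each component of the remaining set. Lemma 3.2(ii) proves the claim.

**Step 4: comparison with $V$.** Let $0<\eta'<1$ and $S'=S\cup\{\Theta\ge\eta'\}$. By Step 3 and the bound $g\ge AV$ on $S$, we have $V^S\ge(A'/\eta')V$ on $S'$.

Take a strategy from $x$ with $J\ge V(x)-\varepsilon$. Let $\mathcal E$ be the event that it annuitizes before the review and before reaching $S'$. On $\mathcal E$ we have $V-g\ge(1-\eta')|g|$ at $X_\tau$. By (D2), the retiree could collect this difference by continuing, so
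$$(1-\eta')\,\mathbb E\big[e^{-\rho\tau}|g(X_\tau)|\mathbf 1_{\mathcal E}\big]\le\varepsilon .$$

Modify the strategy by freezing on $\mathcal E$. If it reaches $S'$ before the review, it does so at one of at most two points; from there, use an $\varepsilon$-optimal strategy for $V^S$. The modified strategy follows $S$, and (D1) gives
$$V^S(x)\ge\frac{A'}{\eta'}\big(V(x)-\varepsilon\big)-\varepsilon-\frac{\Lambda_0\varepsilon}{1-\eta'} .$$
Let $\varepsilon\downarrow0$ and then $\eta'\uparrow1$. We obtain $\Lambda\le\max\{A,\eta\Lambda\}$, and so $\Lambda\le A$. ∎

### A.8 Proof of Theorem 3.8

The left side of (3.6) increases strictly from $0$ to $\infty$ on $[1,\infty)$, so $A_N$ is well defined. For $s=1/2$ it equals $A^N-1$.

**Step 1: the bound (3.5).** Fix a review and $A>1$, and suppose that points satisfying (3.4) exist. Put
$$P=\frac\lambda{\hat\lambda}\int P_w\,F(dw)\in[0,1],\qquad M=-\frac{\tilde u_{w_0}(g')}{\hat\lambda|g|}.$$
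By (3.1), $y^{-q}\tilde u_{w_0}(y)$ is nondecreasing. So (3.2) and (3.4) give
$$P(z_i)+A^qM(z_i)\ge A,\qquad P(x_i)+A^{-q}M(x_i)<1/A.\tag{A.13}$$
In particular $M(z_i)>0$. For a constant $\bar M>0$ and $y=g'(x)$, the inequality $M(x)\ge\bar M$ reads
$$mj(w_0y^{1-q}/m)+\bar M\hat\lambda\,y^{s-q}/(\gamma_2-1)\le0 .$$
The left side is convex in $\ln y$, so $\{M\ge\bar M\}$ is an interval.

Let $i_*$ maximize $M(z_i)$. Put $\hat z_i=z_{i-1}$ for $1\le i\le i_*$, and $\hat z_i=z_i$ for $i>i_*$. Then $x_i$ lies between $\hat z_i$ and $z_{i_*}$, so $M(x_i)\ge M(\hat z_i)$. Now (A.13) yields
$$P(\hat z_i)>D_A+A^{2q}P(x_i),\qquad D_A:=A-A^{2q-1}.\tag{A.14}$$

For each $w$ we claim that $\sum_{i=1}^N[P_w(\hat z_i)-P_w(x_i)]\le1$. By Lemma 3.4, $P_w$ first rises and then falls, within $[0,1]$. If a term with $i\le i_*$ is positive, then $P_w$ has begun to fall, and all terms with $i>i_*$ are nonpositive. The sum is then at most the total fall. Otherwise it is at most the total rise. This proves the claim.

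Integrating in $w$ and using (A.14), we get $ND_A<1$. On the other hand,
$$D_A=A-A^{1-2/\gamma_1}\ge\frac{2(A-1)}{\max\{\gamma_1,2\}}.$$
So no such points exist when $A$ is the right side of (3.5). Lemma 3.7 then gives (3.5).

**Step 2: the upper limit.** Fix $A>A_N$. As $\alpha\downarrow\alpha_*$ we have $q\to s$ and $\varepsilon_0\to0$. For $\alpha$ near $\alpha_*$, therefore,
$$(D_A-\varepsilon_0)\sum_{i=0}^{N-1}A^{2qi}>1.\tag{A.15}$$
This condition involves neither the review nor $m$.

Suppose again that (3.4) holds. Since $z_0,z_N\in\mathcal S$, we have $P_{w_0}=1$ at both points. By quasi-concavity, $P_{w_0}=1$ on $[z_0,z_N]$, and so $V_0=g$ there. Lemma 3.4 gives $P(x)\le P(x')+\varepsilon_0$ for $z_0\le x<x'\le z_N$.

As $D_A>\varepsilon_0$, inequality (A.14) with $i=1$ forces $i_*=0$. Hence
$$P(z_i)>D_A+A^{2q}P(x_i)\quad(1\le i\le N),\qquad P(x_{i+1})\ge P(z_i)-\varepsilon_0\quad(1\le i<N).$$
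Iterating from $P(x_1)\ge0$ and using (A.15), we obtain $P(z_N)>1$, a contradiction. By Lemma 3.7, $\limsup_{\alpha\downarrow\alpha_*}\mathcal L_N(\alpha)\le A_N$.

**Step 3: the extremal review.** From now on let $A=A_N$. Define numbers $\bar P_0=0$ and
$$\bar P_i=A-A^{2s-1}+A^{2s}\bar P_{i-1},\qquad M_i=A^{-s}(A-\bar P_i)\qquad(1\le i\le N).$$
By (3.6), $0=\bar P_0<\dots<\bar P_N=1$. Hence $M_1>\dots>M_N>0$, and
$$\bar P_i+M_iA^s=A,\qquad \bar P_{i-1}+M_iA^{-s}=1/A.\tag{A.16}$$

Fix $1<A''<A'<A$. Choose $T\ge2$ so large that
$$T^{\gamma_2-1}\ge A',\qquad \frac1A+2\gamma_2T^{1-\gamma_2}<\frac1{A''},\qquad A'\big[(1+2/T)^{1-\gamma_2}-T^{1-\gamma_2}\big]\ge A''.\tag{A.17}$$
We will choose $\alpha$ close to $\alpha_*$, then $m$ large, and finally $w_0$ small.

Redefine $x_i=M_i^{-1/d}$ for $1\le i\le N$, and put $x_0=0$, $x_{N+1}=\infty$. Since $d\to0$ as $\alpha\downarrow\alpha_*$, we may assume that $T^3x_i<x_{i+1}$. Apply Lemma 3.3 on $[Tx_1,T^3x_N]$, and set
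$$w_i=w(Tx_i),\qquad F(\{w_i\})=\bar P_i-\bar P_{i-1}\quad(1\le i\le N),\qquad\lambda=\frac{m(\gamma_2-1)}q .$$
We require $w_0\le\min\{w_1,rx_1\}$.

An $N$-interval rule $S$ that contains none of $x_1,\dots,x_N$ must miss one of the $N+1$ cells $(x_i,x_{i+1})$. The next three steps show that $\Lambda(S)\ge A''$ in every case.

**Step 4: $S$ contains some $x_i$.** By Lemma 3.3(ii), for large $m$,
$$V_{w_i}(0+)\ge\gamma_2g(Tx_i)-C/m\ge2\gamma_2g(Tx_i).$$
By monotonicity, $\bar V(x)\ge\bar P_{i-1}g(x)+2\gamma_2g(Tx_i)$ for all $x>0$.

Let $\vartheta=M_iA^{1-s}/\gamma_2$. By (A.16), $\vartheta=(1-A\bar P_{i-1})/\gamma_2\le1/\gamma_2$. Starting from $x_i$, wait for the review with $\pi=b=0$ and $c=(r+\lambda\vartheta)X$. Then $X_t=x_ie^{-\lambda\vartheta t}$. By (D2) and (D3),
$$V(x_i)\ge\int_0^\infty e^{-\lambda t}\big[u(\lambda\vartheta X_t,0)+\lambda\bar V(X_t)\big]dt .$$
For $\alpha$ near $\alpha_*$ we have $(\gamma_1-1)\vartheta<1$. Evaluating the integral, with $x_i^{\gamma_2-\gamma_1}=M_i^{\gamma_1}$, gives
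$$\frac{V(x_i)}{g(x_i)}\le\frac{\varrho\,\big(qM_i/(\gamma_2-1)\big)^{\gamma_1}\vartheta^{1-\gamma_1}}{1-(\gamma_1-1)\vartheta}+\frac{\bar P_{i-1}}{1-(\gamma_2-1)\vartheta}+2\gamma_2T^{1-\gamma_2}.$$
The first two terms do not depend on $m$. As $\alpha\downarrow\alpha_*$, their sum tends to
$$\frac{\vartheta/A+(1-\gamma_2\vartheta)/A}{1-(\gamma_2-1)\vartheta}=\frac1A .$$
By (A.17), $V(x_i)/g(x_i)<1/A''$ for $\alpha$ near $\alpha_*$. Since $V^S(x_i)=g(x_i)$, we get $\Lambda(S)\ge A''$.

**Step 5: $S$ misses $(x_i,x_{i+1})$ for some $i\ge1$.** On $[-w_0/r,\,T^3x_i]$, put
$$\xi=x+2Tx_i,\qquad\psi(x)=A'\big[g(\xi)-g\big((T^3+2T)x_i\big)\big].$$
Then $\xi\ge\max\{x,Tx_i\}$ and $rx+w_0\le r\xi$. For $1\le l\le i$, Lemma 3.3(i) and monotonicity give $V_{w_l}(x)\le g(\max\{x,Tx_i\})\le g(\xi)$. Thus $\bar V(x)\le\bar P_i\,g(\xi)$.

Using $\tilde u_{w_0}(y)\le w_0y-my^q/q$ and the choice of $\lambda$, we obtain
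$$\mathcal Q\psi\le\lambda|g(\xi)|\Big[A'\hat\lambda/\lambda-\bar P_i-(A')^q\xi^{-d}\Big],\qquad \xi^{-d}\ge M_i(T^3+2T)^{-d}.$$
By (A.16) and $A'<A$, we have $A'<\bar P_i+M_i(A')^s$. Also $\hat\lambda/\lambda\to1$ as $m\to\infty$. So the bracket is negative when $\alpha$ is near $\alpha_*$ and $m$ is large.

Within this interval and before the review, a strategy that follows $S$ annuitizes only at points $x\le x_i$. There, by (A.17),
$$g(x)\le g(x_i)\le A'g(Tx_i)\le\psi(x).$$
At the right endpoint, $\psi=0\ge V$. Lemma 3.2(i) and (A.17) now give
$$V^S(T^2x_i)\le\psi(T^2x_i)\le A''g(T^2x_i).$$
Since $V\ge g$, it follows that $\Lambda(S)\ge A''$.

**Step 6: $S$ misses $(0,x_1]$.** Take $w_0=rz/2$ with $z>0$ small. Steps 4 and 5 hold for all such $w_0$. On $[-w_0/r,x_1]$, put
$$\xi=x+z,\qquad\psi(x)=\varepsilon\big[(x_1+z)^{1-\gamma_1}-\xi^{1-\gamma_1}\big].$$
Using $\bar V\le0$, $rx+w_0\le r\xi$ and the same bound on $\tilde u_{w_0}$, we find
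$$\mathcal Q\psi\le(C\varepsilon-C'\varepsilon^q)\,\xi^{1-\gamma_1},$$
where $C,C'>0$ do not depend on $z$ or $\varepsilon$. Fix $\varepsilon>0$ so small that the right side is negative.

A strategy that follows $S$ does not annuitize in this interval before the review, and $\psi(x_1)=0$. Lemma 3.2(i) gives $V^S(z)\le\psi(z)$. Because $\gamma_1>\gamma_2$, the ratio $\psi(z)/g(z)$ tends to $\infty$ as $z\downarrow0$. So $\Lambda(S)\ge A''$ for a sufficiently small $z$, which does not depend on $S$.

Thus $\mathcal L_N(\alpha)\ge A''$ for all $\alpha$ near $\alpha_*$, with $F$ supported on $N$ points. Letting $A''\uparrow A_N$ and combining this with Step 2 completes the proof. ∎
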